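\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cA{{\mathcal A}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\bi{{\bm i}}
\def\rt{{\rm r}}
\def\TV{{\rm TV}}
\def\Lin{{\rm Lin}}
\def\out{{\rm out}}
\def\truemu{{\mu_\star}}

\title{Learning Belief Propagation in Polynomial Time: Features, Classification, and Denoising in All Bounded Generative Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ConvNets and U-Nets can express belief propagation in generative hierarchical models, and empirical risk minimization over them needs only polynomially many samples. These facts do not say whether an accurate network can be found efficiently. Latent tree models can encode noisy parity, and beyond binary alphabets the known efficient algorithms for deep trees rely on rank or separation conditions that identify the hidden states.

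We prove that no such condition is needed when the potentials are bounded above and below. For a fixed alphabet size, branching factor and potential bound, every such model on a known tree with $d$ leaves is learnable to total variation distance $\eps$ in time ${\rm poly}(d/\eps)$. On layered trees, the algorithm also returns a U-Net within $\eps$ of the Bayes denoiser. Both results follow from a theorem on feature learning: unlabeled data suffice to compute ${\rm poly}(1/\eps)$ features whose span contains the Bayes classifier up to error $\eps$. This holds even when the unlabeled distribution does not determine the classifier. The number of features, and hence of labels, is independent of the dimension and the depth. The main tool is a new inequality: hidden information that creates no observable correlation must fade as it moves up the tree.
\end{abstract}

\section{Introduction}

A generative hierarchical model (GHM) produces an observation by expanding a label down a tree of hidden variables. Such models are a common testbed for the theory of deep learning \cite{Mos16,CPT24,OLCM25}. Mei \cite{Mei24} showed that ConvNets and U-Nets express belief propagation in GHMs, and deduced polynomial sample complexity for the empirical risk minimizer. As that paper points out, the analysis ignores optimization, so it cannot detect the exponential difficulty reported for hierarchical models without correlations.

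The difficulty is real in general: learning latent tree models is at least as hard as learning parity with noise \cite{MR06}. Efficient algorithms avoid it by using a binary alphabet \cite{CGG01}, nonsingular transition matrices \cite{MR06}, or well-separated production rules \cite{RDKL26,KFW26}. The model of \cite{Mei24} has none of these properties. Its only quantitative assumption is that the potentials are bounded. We show that this is enough:
\begin{center}
\emph{Bounded potentials alone make generative hierarchical models\\ learnable in polynomial time.}
\end{center}

In Section~\ref{sec:features}, we compute from unlabeled data a list of ${\rm poly}(1/\eps)$ features in which the belief propagation messages at the root are linear up to error $\eps$. Linear regression on these features learns the Bayes classifier, with a number of labels that does not depend on the tree. In Section~\ref{sec:denoising}, we use the features to learn the whole distribution in total variation and to construct a U-Net denoiser. For fixed alphabet size, branching factor and potential bound, this closes the computational gap in \cite{Mei24}. It also shows that the nonsingularity condition of Mossel and Roch \cite{MR06} can be replaced by positivity, if the tree is known and the learner may use more hidden states.

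The algorithm is layerwise and spectral; we do not analyze end-to-end gradient descent. The degree of our polynomials depends on the three fixed parameters and is very large. We prove that it must grow with the potential bound, and that statistical query algorithms need superpolynomial time if they are not given the tree.

\section{The generative hierarchical model}\label{sec:model}

Consider a tree with root $\rt$ and $d$ leaves, in which every internal node $v$ has a set $\cC(v)$ of between $2$ and $m$ children. The tree may be unbalanced and of any depth. Each node has a state $x_v\in[S]$. The leaf states form the observation $\bx\in[S]^d$, and $y=x_\rt$ is the label. We write $X_v$ for the vector of leaf states in the subtree of $v$, $P_v$ for its law, and $\|\cdot\|_v$ for the norm of $L^2(P_v)$.

\paragraph{The model.} The joint law of all states is
\begin{equation}\tag{GHM}\label{eq:ghm}
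\truemu\big((x_v)_v\big)\ \propto\prod_{v\text{ internal}}\psi_v\big(x_v,x_{\cC(v)}\big).
\end{equation}

\begin{assumption}[Bounded potentials]\label{ass}
Every $\psi_v$ takes values in $[1/K,K]$.
\end{assumption}

This is our only assumption. In \cite{Mei24}, the potentials are also shared within each layer and factorize over the children. That model satisfies Assumption~\ref{ass} with $K$ equal to the $m$-th power of its bound. Other examples are Markov models on trees whose root and transition probabilities are bounded away from zero, and Random Hierarchy Models \cite{CPT24} in which each production is replaced by a uniformly random one with constant probability.

\paragraph{Messages.} The belief propagation message of node $v$ consists of the $S$ functions
\[
\lambda_v(s):\ z\mapsto \frac{\P(X_v=z\mid x_v=s)}{\P(X_v=z)},\qquad s\in[S].
\]
The Bayes classifier is $\truemu(a\mid\bx)=\P(y=a)\,\lambda_\rt(a)(\bx)$.

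\paragraph{Conventions.} Unless stated otherwise, the learner knows the tree and $(S,m,K)$, and receives independent samples. Accuracies $\eps$ and failure probabilities $\eta$ lie in $(0,1/2)$. The letter $C$ denotes a constant depending only on $(S,m,K)$, and $C_b$ may also depend on an integer $b$. Both may change from line to line. We set $\Lambda=SK^4$. Running time counts samples and arithmetic operations on reals, and we treat singular value decompositions as exact.

\section{The core problem: Features and classification in GHMs}\label{sec:features}

Unlabeled data need not determine the messages. For example, the leaves can be independent uniform bits while the label is correlated with the parity of an arbitrary subset of them. We therefore look for a short list of features that serves every model compatible with the unlabeled data.

\paragraph{Dictionaries.} A \emph{dictionary} at $v$ is a finite list $\cD$ of functions of $X_v$ with values in $[-1,1]$. Repetitions are allowed, and count toward its size $|\cD|$. Let
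\[
\Lin(\cD)=\Big\{\textstyle\sum_{g\in\cD}\beta_g\,g:\ |\beta_g|\le1\Big\}.
\]
We call $\cD$ \emph{$\eps$-complete} if every $\lambda_v(s)$ is within $\eps$ of $\Lin(\cD)$ in the norm $\|\cdot\|_v$. The size thus bounds both the number of distinct features and their coefficients.

\begin{theorem}[Learning features without labels]\label{thm:features}
Let Assumption~\ref{ass} hold. There is an algorithm that uses only unlabeled samples, runs in time $(d/\eps)^C\log(1/\eta)$, and with probability at least $1-\eta$ returns an $\eps$-complete dictionary at the root of size at most $\eps^{-C}$. Each feature can be evaluated in time $(d/\eps)^C$.
\end{theorem}

Theorem~\ref{thm:features} is proved in Section~\ref{app:features}.

\paragraph{The linear probe.} Given the dictionary, we regress each indicator $1\{y=a\}$ on $\Lin(\cD)$. This is a convex problem.

\begin{theorem}[Learning to classify]\label{thm:classify}
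Let Assumption~\ref{ass} hold. Given unlabeled samples and $\eps^{-C}\log(1/\eta)$ labeled samples, one can compute in time $(d/\eps)^C\log(1/\eta)$ a classifier $\hat\mu$ such that, with probability at least $1-\eta$,
\[
\E_{\bx}\sum_{a\in[S]}\big(\hat\mu(a\mid\bx)-\truemu(a\mid\bx)\big)^2\le\eps^2 .
\]
\end{theorem}

Theorem~\ref{thm:classify} is proved in Section~\ref{app:classify}.

\paragraph{Lower bounds.} A statistical query of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of $(\bx,y)$ up to error $\tau$ \cite{Kea98}. The two algorithms above use their samples only to answer such queries.

\begin{proposition}[Limits of the result]\label{prop:lower}
Let $S=m=2$.
\begin{enumerate}
\item[(a)] Let $K\ge2$ and $\eps\le1/100$. Suppose that an algorithm, given only unlabeled data, returns an $\eps$-complete dictionary of size at most $M$ with probability at least $2/3$ for every model. Then $M\ge\frac14(4\eps)^{-K/6}$.
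\item[(b)] Let $K=2$, and let the tree be a complete binary tree whose leaves are in unknown order. Suppose that an algorithm makes $q$ statistical queries of tolerance $\tau$ and attains the error bound of Theorem~\ref{thm:classify} for $\eps=d^{-3}/3$, with probability at least $2/3$ for every model. Then $q/\tau^2\ge d^{\Omega(\log d)}$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:lower} is proved in Section~\ref{app:lower}.

\begin{remark}
The pooling pattern of a ConvNet or U-Net encodes the tree. Theorem~\ref{thm:classify} and part (b) show that, for statistical query algorithms, this knowledge makes the difference between polynomial and superpolynomial time.
\end{remark}

\subsection{Proof strategy: Information that creates no correlation fades}\label{sec:strategy}

\paragraph{Blocks.} Fix an internal node $u$ and an integer $b\ge2$. Let $\partial$ consist of the descendants of $u$ at distance $b$, together with the leaves below $u$ at smaller distance. Let $\partial^\circ$ be the set of internal nodes in $\partial$, and let $k=|\partial|\le m^b$. We call this the block of depth $b$ at $u$. We have $X_u=(X_e)_{e\in\partial}$. For a descendant $v$ of $u$, we write $X_{-v}$ for $X_u$ with $X_v$ removed, and define $X_{-v,-v'}$ in the same way.

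Let $\nu=\bigotimes_{e\in\partial}P_e$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. The density with respect to $\nu$ of $X_u$ given $x_u=a$, and that of $X_u$, are
\begin{equation}\label{eq:block}
N_a=\E\Big[\bigotimes_{e\in\partial}\lambda_e(x_e)\ \Big|\ x_u=a\Big],\qquad
R=\E\Big[\bigotimes_{e\in\partial}\lambda_e(x_e)\Big],\qquad\text{so}\quad \lambda_u(a)=\frac{N_a}{R}.
\end{equation}
Here the expectations average over the states $(x_e)$, and the results are functions of $X_u$. The density of $X_{-e}$ is $R_{-e}=\int R\,dP_e$. An operator on $L^2(P_e)$ acts on $L^2(\nu)$ through coordinate $e$.

By (\ref{eq:block}), products of features at $\partial$, divided by an estimate of $R$, are features at $u$. Iterating this gives exponentially many features. The problem is to discard most of them without knowing which hidden states matter.

\paragraph{The decay inequality.} Think of $\varphi_e(x_e)$ below as a piece of hidden information that the features at $e$ have missed. The function $h_e$ measures its effect on the message at $u$.

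\begin{proposition}[Uncorrelated information fades]\label{prop:decay}
Let $\varphi_e:[S]\to[-1,1]$ for $e\in\partial^\circ$. Suppose that, for all distinct $e,e'\in\partial^\circ$ and all functions $g$ bounded by $1$,
\begin{equation}\label{eq:uncorrelated}
\big|\E[\varphi_e(x_e)\,g(X_{-e})]\big|\le\zeta,\qquad
\big|\E[\varphi_e(x_e)\,\varphi_{e'}(x_{e'})\,g(X_{-e,-e'})]\big|\le\zeta,
\end{equation}
where the first condition is required for every $e\in\partial^\circ$. Fix $a\in[S]$, and let $h_e(z)=\E[\varphi_e(x_e)1\{X_{-e}=z\}\mid x_u=a]/\P(X_{-e}=z)$. Then
\[
\sum_{e\in\partial^\circ}\E\,h_e(X_{-e})^2\le\frac{\Lambda^5}{b-1}+C_b\sqrt\zeta .
\]
\end{proposition}

Proposition~\ref{prop:decay} is proved in Section~\ref{app:decay}. The sum has up to $m^b$ terms, so correlation decay along each path does not bound it. Without (\ref{eq:uncorrelated}) it can grow exponentially in $b$, as it does for broadcast processes above the Kesten--Stigum threshold.

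\paragraph{Learning the correlated part.} Correlated information is visible in unlabeled data. Given accurate dictionaries at $\partial$, a canonical correlation analysis between $X_e$ and $X_{-e}$ extracts it as $S$ functions of $X_e$. What remains satisfies (\ref{eq:uncorrelated}). Below, a \emph{moment} is the expectation of a product of dictionary elements.

\begin{proposition}[Canonical features]\label{prop:cca}
Let $0<\delta\le1$, and suppose that each $e\in\partial$ has a $\delta$-complete dictionary of size at most $M$. From moments known to accuracy $(\delta/M)^{k+4}/C_b$, one can compute the following in time $C_b(M/\delta)^{C_b}$.
\begin{enumerate}
\item[(a)] Functions $\hat R$ of $X_u$ and $\hat R_{-e}$ of $X_{-e}$, with values in $[\Lambda^{-k},\Lambda^k]$, such that $\hat R\ge\hat R_{-e}/\Lambda$ and $\|\hat R-R\|_\nu+\|\hat R_{-e}-R_{-e}\|_\nu\le C_b\delta$ for all $e\in\partial$.
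\item[(b)] For each $e\in\partial^\circ$, functions $c_{e,1},\dots,c_{e,S}$ of $X_e$, bounded by $1/\delta$, with the following property. Let $\theta\in[\delta,\Lambda]$, and let $Q_e$, $e\in\partial^\circ$, be any orthogonal projections on $L^2(P_e)$ with $\|Q_e\lambda_e(s)\|_e\le\theta$ and $\|Q_ec_{e,i}\|_e\le\delta$ for all $s,i$. Then $\|Q_eR\|_\nu\le C_b\delta$, and for all $a\in[S]$,
\begin{equation}\label{eq:contraction}
\sum_{e\in\partial^\circ}\int\frac{(Q_eN_a)^2}{R_{-e}}\,d\nu\le\theta^2\Big(\frac{S\Lambda^5}{b-1}+C_b\sqrt{\delta/\theta}\Big).
\end{equation}
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:cca} is proved in Section~\ref{app:cca}.

\paragraph{The recursion.} We use (\ref{eq:contraction}) twice. With $\theta=\Lambda$ and a very deep block, it gives at every node a partition of constant size that determines the message up to a small constant error. With small $\theta$, it shows that errors at the bottom of a block shrink, to first order, on the way to the top. The higher-order terms are products of at least two small errors, and we keep only the large ones. Halving the error then multiplies the size of the dictionary by a constant that does not depend on the tree.

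\section{Denoising and diffusion in GHMs}\label{sec:denoising}

We now turn to the unsupervised tasks. We first learn a tree model for $\bx$, and then convert its belief propagation algorithm into a U-Net.

\paragraph{The learned model.} A \emph{Markov tree model} draws a root state, and then draws the children of each node independently given its state.

\begin{theorem}[Learning the distribution]\label{thm:distribution}
Let Assumption~\ref{ass} hold. From unlabeled samples, in time $(d/\eps)^C\log(1/\eta)$, one can compute a Markov tree model on the same tree such that, with probability at least $1-\eta$, it has at most $(d/\eps)^C$ states per node and its leaf law $\hat P$ satisfies $\TV(\hat P,P_\rt)\le\eps$.
\end{theorem}

Theorem~\ref{thm:distribution} is proved in Section~\ref{app:distribution}.

\paragraph{The U-Net.} Let $\bz=\bx+\bm g$, where $\bm g$ is an independent standard Gaussian vector. Call the tree \emph{layered} if all leaves have the same depth $L$ and nodes of equal depth have equally many children. The U-Net of \cite{Mei24} on such a tree has a pooling encoder, an up-sampling decoder and long skip connections. Its layers apply two-hidden-layer ReLU networks of a common width to vectors with a common number of channels, and share their weights across positions. We use this architecture with more than $S$ channels, and clip its output to $[1,S]$.

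\begin{theorem}[Learning to denoise]\label{thm:unet}
Let Assumption~\ref{ass} hold on a layered tree. From unlabeled samples, in time $(d/\eps)^C\log(1/\eta)$, one can compute the weights of a U-Net such that, with probability at least $1-\eta$, its width and number of channels are at most $(d/\eps)^C$ and its clipped output $\hat{\bm m}$ satisfies
\[
\E\big(\hat{\bm m}(\bz)_v-\E[x_v\mid\bz]\big)^2\le\eps^2\qquad\text{for every leaf }v .
\]
\end{theorem}

Theorem~\ref{thm:unet} is proved in Section~\ref{app:unet}.

\paragraph{Connection to diffusion models.} Closeness in total variation controls posterior means under every noise channel (Lemma~\ref{lem:posterior}). One run of Theorem~\ref{thm:distribution} therefore gives accurate denoisers at all noise levels, for Gaussian and for masked diffusion. They are the exact denoisers of the single law $\hat P$, so the exact reverse process that they drive generates $\hat P$.

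\subsection{Proof strategy: Features of the context train the encoder}

The leaves outside the subtree of a node $u$ follow another bounded GHM, rooted at $u$. Theorem~\ref{thm:features} gives a dictionary for this context. Two configurations below $u$ that predict the same means for these features predict nearly the same law for the entire context, so they can be merged. The predictions lie in the convex hull of $S$ points, and polynomially many classes remain. Merging from the leaves upward gives an encoder with a small discrete code at each node. Sampling its inverse from the root downward gives $\hat P$.

\section{Further related work}

\paragraph{Statistical guarantees.} The bounds of \cite{Mei24} have counterparts for contrastive and multimodal learning \cite{OLCM25} and for masked diffusion on hidden Markov trees \cite{WC26}. All concern empirical risk minimizers and give no running time. Their sample complexity is polynomial in $S$, whereas ours is not. Exhaustive search over the potentials takes exponential time in our setting, and time $(d/\eps)^{O(\log d)}$ when each layer shares its potentials.

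\paragraph{Algorithms for hierarchical models.} Early layerwise algorithms are due to Mossel \cite{Mos16} and to Malach and Shalev-Shwartz \cite{MS18}. Ren, Dandi, Krzakala and Lee \cite{RDKL26} prove that layerwise gradient descent learns non-ambiguous, non-degenerate Random Hierarchy Models from labeled data. Korchinski, Favero and Wyart \cite{KFW26} recover balanced and separated grammars without labels, by clustering tuples according to the contexts they predict. The clustering step in Theorem~\ref{thm:distribution} follows that idea, with Theorem~\ref{thm:features} in place of separation. These two works obtain far better rates on the models they cover, and they allow potentials with zeros. Our theorems cover every bounded model, including those whose hidden states cannot be recovered.

\paragraph{Latent tree models.} Cryan, Goldberg and Goldberg \cite{CGG01} learn all two-state Markov tree models in polynomial time; see \cite{CDDK22} for sharper bounds in the Ising case. For larger alphabets, Mossel and Roch \cite{MR06} learn nonsingular models and prove the hardness result quoted above. These algorithms also find the tree and keep the original alphabet. Spectral methods \cite{HKZ12,ACH11} need rank conditions. Rank conditions can be avoided for sequence models with conditional queries \cite{LM24}, or by predicting from a short window \cite{SKLV18}. A window does not suffice on a branching tree, where a ball of logarithmic radius can contain every leaf. Low-degree polynomials of the leaves can also fail on trees \cite{KM22}.

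\paragraph{Sources of the techniques.} The principle that noise leaves few relevant directions underlies low-degree learning \cite{LMN93} and the simulation of noisy quantum circuits \cite{AGL23}. There a basis is known in advance, while ours must be learned. Proposition~\ref{prop:cca} uses a singular value decomposition of a moment tensor, as spectral methods do. The averaging over levels in Proposition~\ref{prop:decay} is in the spirit of Datko's stability theorem \cite{Dat70}, and our rule for keeping products is Smolyak's sparse tensor construction \cite{Smo63}. Proposition~\ref{prop:lower} uses the standard orthogonality argument for parities \cite{Kea98}.

\section{Conclusions and Discussions}

In a bounded GHM, a hidden variable either produces correlations from which it can be learned, or has a fading effect on the nodes above it. We turned this alternative into polynomial-time algorithms for feature learning, classification, density estimation and U-Net denoising.

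Several questions remain. The exponent that our proof gives is an iterated exponential in $(S,m,K)$, while Proposition~\ref{prop:lower} only forces linear growth in $K$. We do not know how to output a model with the original $S$ hidden states. Finally, our results show that no computational barrier prevents training U-Nets on these models, but they leave open whether gradient descent on the denoising loss succeeds.

\begin{thebibliography}{OLCM25}
\bibitem[ACH+11]{ACH11} A.~Anandkumar, K.~Chaudhuri, D.~Hsu, S.~Kakade, L.~Song, and T.~Zhang. Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283, 2011.
\bibitem[AGL+23]{AGL23} D.~Aharonov, X.~Gao, Z.~Landau, Y.~Liu, and U.~Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. \emph{STOC}, 2023.
\bibitem[Bir57]{Bir57} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
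\bibitem[CDDK22]{CDDK22} D.~Choo, Y.~Dagan, C.~Daskalakis, and A.~V.~Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.
\bibitem[CGG01]{CGG01} M.~Cryan, L.~A.~Goldberg, and P.~W.~Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. \emph{SIAM J. Comput.} 31, 2001.
\bibitem[CPT+24]{CPT24} F.~Cagnetta, L.~Petrini, U.~Tomasini, A.~Favero, and M.~Wyart. How deep neural networks learn compositional data: The random hierarchy model. \emph{Phys. Rev. X} 14, 2024.
\bibitem[Dat70]{Dat70} R.~Datko. Extending a theorem of A.~M.~Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.} 32, 1970.
\bibitem[HKZ12]{HKZ12} D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.} 78, 2012.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
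\bibitem[KFW26]{KFW26} D.~Korchinski, A.~Favero, and M.~Wyart. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734, 2026.
\bibitem[KM22]{KM22} F.~Koehler and E.~Mossel. Reconstruction on trees and low-degree polynomials. \emph{NeurIPS}, 2022.
\bibitem[LM24]{LM24} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. arXiv preprint, 2024.
\bibitem[LMN93]{LMN93} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40, 1993.
\bibitem[Mei24]{Mei24} S.~Mei. U-Nets as belief propagation: Efficient classification, denoising, and diffusion in generative hierarchical models. arXiv:2404.18444, 2024.
\bibitem[Mos16]{Mos16} E.~Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.
\bibitem[MR06]{MR06} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.} 16, 2006.
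\bibitem[MS18]{MS18} E.~Malach and S.~Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
\bibitem[OLCM25]{OLCM25} K.~Oko, L.~Lin, Y.~Cai, and S.~Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
\bibitem[RDKL26]{RDKL26} Y.~Ren, Y.~Dandi, F.~Krzakala, and J.~D.~Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem[SKLV18]{SKLV18} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem[Smo63]{Smo63} S.~A.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
\bibitem[WC26]{WC26} J.~Wu and C.~Cai. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.
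\end{thebibliography}

\appendix

\section{Technical preliminaries}\label{app:prelim}

In Sections~\ref{app:prelim}--\ref{app:features} we also allow internal nodes with one child, provided that the tree has at most $2d$ nodes. Such trees arise from pruning and re-rooting.

Set $Z_v=1$ at the leaves, and $Z_v(s)=\sum_{x_{\cC(v)}}\psi_v(s,x_{\cC(v)})\prod_{c\in\cC(v)}Z_c(x_c)$ at internal nodes. Then (\ref{eq:ghm}) equals $\P(x_\rt)\prod_v\P(x_{\cC(v)}\mid x_v)$, where
\begin{equation}\label{eq:transition}
\P(x_{\cC(v)}\mid x_v=s)=\psi_v(s,x_{\cC(v)})\prod_{c\in\cC(v)}Z_c(x_c)\Big/Z_v(s).
\end{equation}
In particular, given $x_v$, the states strictly below $v$ are independent of all other states. We call this the Markov property.

\begin{lemma}[Comparison of conditional laws]\label{lem:compare}\mbox{}
\begin{enumerate}
\item[(a)] For internal $v$, the ratio $w_v=\P(x_{\cC(v)})/\P(x_{\cC(v)}\mid x_v)$ lies in $[1/\Lambda,\Lambda]$. Hence $\E[U\mid x_v=s]\le\Lambda\,\E U$ for every nonnegative function $U$ of the states strictly below $v$.
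\item[(b)] For every node, $0\le\lambda_v(s)\le\Lambda$. Conditioning on any states outside the subtree of $v$ changes each probability $\P(X_v=z)$ by a factor in $[1/\Lambda,\Lambda]$.
\item[(c)] In every block, $R/R_{-e}\in[1/\Lambda,\Lambda]$, and $N_a$, $R$ and $R_{-e}$ take values in $[\Lambda^{-k},\Lambda^k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing $s$ changes the numerator and the denominator of (\ref{eq:transition}) by factors of at most $K^2$ each. With the Markov property, this gives (a), and (b) for internal nodes. Each state of a leaf has probability at least $1/(SK^2)$ given all other states, which gives (b) for leaves. Part (c) follows from (b) by revealing the $X_e$ one at a time.
\end{proof}

\begin{lemma}[Reduction to logarithmic depth]\label{lem:truncate}
For $H=\lceil C\log(d/\eps)\rceil$, keep the leaves of depth at most $H$ and their ancestors. The kept states follow a GHM satisfying Assumption~\ref{ass}, whose root messages differ from $\lambda_\rt(s)$ by at most $\eps/2$ pointwise. If no leaf is kept, the same bound holds for the constant function $1$.
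\end{lemma}

\begin{proof}
Summing out the removed subtrees replaces each kept $\psi_v$, up to a constant factor, by a weighted average over the states of its removed children. The average lies in $[1/K,K]$.

For positive vectors, let $D(p,q)=\max_{s,t}\log\frac{p_sq_t}{p_tq_s}$ be Hilbert's projective metric. We use Birkhoff's theorem \cite{Bir57} in the following form. A positive matrix whose entries have ratios at most $K^2$ maps the nonzero nonnegative vectors into a set of $D$-diameter at most $4\log K$, and contracts $D$ by the factor $\kappa=\tanh(\log K)<1$.

The posterior of the root given a set of leaves is proportional to the vector $Z_\rt$ obtained by replacing $Z_v$, at each observed leaf, by the indicator of its value. Hide one leaf of depth greater than $H$. Along its path to the root, the recursion for $Z$ applies more than $H$ matrices of the above kind, and these matrices do not change. So the posterior moves by at most $4\kappa^H\log K$ in $D$. Hiding all such leaves changes each posterior probability, and hence each message, by a factor of at most $\exp(4d\kappa^H\log K)$. The messages are at most $\Lambda$, so the claim follows.
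\end{proof}

\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

\begin{proof}
Write $\varphi_e$ for $\varphi_e(x_e)$; sums over $e$ range over $\partial^\circ$. We show that, for all functions $g_e$ of $X_{-e}$ bounded by $1$,
\begin{equation}\label{eq:dual}
\Big(\sum_e\E[\varphi_eg_e\mid x_u=a]\Big)^2\le\frac{\Lambda^5}{b-1}\sum_e\E g_e^2+C_b\zeta .
\end{equation}
This suffices. Indeed, $|h_e|\le\Lambda$ by Lemma~\ref{lem:compare}(a). Taking $g_e=h_e/\Lambda$ and $V=\sum_e\E h_e^2$ gives $V^2\le\Lambda^5V/(b-1)+C_b\zeta$, and so $V\le\Lambda^5/(b-1)+C_b\sqrt\zeta$.

Reweighting the model by $w_v$ \emph{cuts} it at $v$: the states strictly below $v$ become independent of the other states, and both groups keep their laws. Hence, if $U$ does not depend on the states strictly below $v$, then
\begin{equation}\label{eq:cut}
\E[w_vU]=\E U,\qquad \E[w_v^2U^2]\le\Lambda\,\E U^2 .
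\end{equation}
The first identity also holds conditionally on the state of an ancestor of $v$.

Let $\mathcal I$ be the set of ancestors of nodes of $\partial^\circ$ that lie at distance $1,\dots,b-1$ below $u$. Write $e\prec v$ if $e$ is below $v$, and $X_{v\setminus e}$ for $X_v$ with $X_e$ removed. For $v\in\mathcal I$, a state $s$, and a value $z$ of $X_{-v}$, define
\[
G_v(s,z)=\sum_{e\prec v}\E\big[\varphi_e\,g_e(X_{v\setminus e},z)\mid x_v=s\big].
\]
Let $G_v=G_v(x_v,X_{-v})$, so that $|G_v|\le k$.

\medskip\noindent{\bf Step 1. A bound at one node.} Fix $z$. By (\ref{eq:cut}) we may insert $w_e$ into the term $e$ of $G_v(s,z)$. Jensen's inequality and Lemma~\ref{lem:compare}(a) then give
\[
G_v(s,z)^2\le\Lambda\,\E\Big(\sum_{e\prec v}w_e\varphi_e\,g_e(X_{v\setminus e},z)\Big)^2 .
\]
The diagonal term $e$ of the expectation is at most $\Lambda\,\E g_e(X_{v\setminus e},z)^2$. In a cross term, the model is cut at $e$ and $e'$, so $X_e$ and $X_{e'}$ are independent of $(x_e,x_{e'},X_{-e,-e'})$. Once we fix their values, $g_eg_{e'}$ is a function of $X_{-e,-e'}$ bounded by $1$. The cross term is therefore at most $\zeta$ by (\ref{eq:uncorrelated}).

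The resulting bound does not depend on $s$. We average it over $z$ drawn from the law of $X_{-v}$. By Lemma~\ref{lem:compare}(b), the product of the laws of $X_v$ and $X_{-v}$ is at most $\Lambda$ times their joint law. Thus
\begin{equation}\label{eq:onenode}
\E G_v^2\le\Lambda^3\sum_{e\prec v}\E g_e^2+C_b\zeta .
\end{equation}

\noindent{\bf Step 2. Different nodes are almost orthogonal.} We claim that $|\E[w_vG_v\,w_{v'}G_{v'}]|\le k^2\zeta$ for distinct $v,v'\in\mathcal I$.

Suppose first that neither node is below the other. After cutting at both, $X_v$ and $X_{v'}$ are independent of $(x_v,x_{v'},O)$, where $O=X_{-v,-v'}$. Fix their values $z$ and $z'$. By the Markov property, the remaining expectation of $G_vG_{v'}$ equals
\[
\sum_{e\prec v}\ \sum_{e'\prec v'}\E\big[\varphi_e\varphi_{e'}\;g_e(X_{v\setminus e},z',O)\;g_{e'}(z,X_{v'\setminus e'},O)\big],
\]
computed in the original model. The product of the two test functions depends only on $X_{-e,-e'}$. Each term is at most $\zeta$ in absolute value, by the second condition in (\ref{eq:uncorrelated}).

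Suppose next that $v$ is below $v'$. Cut at $v'$, and fix $x_{v'}$ and $X_{-v'}=z$. Then $G_{v'}$ is a constant of size at most $k$. By (\ref{eq:cut}) and the Markov property, the remaining expectation of $w_vG_v$ is $\sum_{e\prec v}\E[\varphi_e\,g_e(X_{v'\setminus e},z)]$. This is at most $k\zeta$ in absolute value, by the first condition in (\ref{eq:uncorrelated}).

\medskip\noindent{\bf Step 3. Averaging over levels.} Each $e$ has exactly $b-1$ ancestors in $\mathcal I$. By the Markov property and (\ref{eq:cut}),
\[
(b-1)\sum_e\E[\varphi_eg_e\mid x_u=a]=\E\Big[\sum_{v\in\mathcal I}w_vG_v\ \Big|\ x_u=a\Big].
\]
By Lemma~\ref{lem:compare}(a), the square of the right side is at most $\Lambda\,\E(\sum_vw_vG_v)^2$. By Step 2, (\ref{eq:cut}) and (\ref{eq:onenode}), this is at most
\[
\Lambda^2\sum_{v\in\mathcal I}\E G_v^2+C_b\zeta\le(b-1)\Lambda^5\sum_e\E g_e^2+C_b\zeta .
\]
Dividing by $(b-1)^2$ proves (\ref{eq:dual}).
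\end{proof}

\section{Proof of Proposition~\ref{prop:cca}}\label{app:cca}

\begin{proof}
Let $\tau=(\delta/M)^{k+4}/C_b$, with a large enough constant.

\medskip\noindent{\bf Step 1. Whitening.} For each $e\in\partial$, estimate the Gram matrix of its dictionary by a symmetric matrix with entrywise error $\tau$. Keep the unit eigenvectors whose eigenvalue is at least $\delta^2/M$, and divide each by the square root of its eigenvalue. They are the coefficient vectors of $n_e\le M$ functions of $X_e$. Let $J_e:\R^{n_e}\to L^2(P_e)$ have these functions as columns.

We have $\|J_e^*J_e-I\|_{\rm op}\le M^2\tau/\delta^2$. By polar decomposition, there is an isometry $U_e$ with the same range as $J_e$ and $\|J_e-U_e\|_{\rm op}\le M^2\tau/\delta^2\le\delta^2$. Let $\Pi_e=U_eU_e^*$. For an element of $\Lin$ of the dictionary, the discarded eigenvectors contribute a function of squared norm at most $(\delta^2/M+M\tau)M\le4\delta^2$. Hence
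\begin{equation}\label{eq:range}
\|\lambda_e(s)-\Pi_e\lambda_e(s)\|_e\le3\delta .
\end{equation}

Define the tensor $T=(\bigotimes_eU_e^*)R$. The tensor $(\bigotimes_eJ_e^*)R$ is a known linear function of the moments $\E\prod_eg_e(X_e)$, with $g_e$ in the dictionary at $e$. Its plug-in estimate $\hat T$ satisfies
\[
\|\hat T-T\|_F\le(M/\delta)^k\tau+C_bM^2\tau/\delta^2\le\delta^2 .
\]
By (\ref{eq:block}) and (\ref{eq:range}), $(\bigotimes_e\Pi_e)R$ is within $C_b\delta$ of $R$. So is $(\bigotimes_eJ_e)\hat T$, and we let $\tilde R$ be this function clipped to $[\Lambda^{-k},\Lambda^k]$. The same procedure on $\partial\setminus\{e\}$ gives $\hat R_{-e}$. Set $\hat R=\max\{\tilde R,\ \max_e\hat R_{-e}/\Lambda\}$. Since $R\ge R_{-e}/\Lambda$, the error remains at most $C_b\delta$. This proves (a).

\medskip\noindent{\bf Step 2. The canonical features.} Fix $e\in\partial^\circ$. View $T$ and $\hat T$ as matrices with rows indexed by coordinate $e$. By (\ref{eq:block}), $T$ has rank at most $S$. Let the columns of $V$ be the top $S$ left singular vectors of $\hat T$, padded with zeros if there are fewer. Then $\|(I-VV^{\sf T})T\|_{\rm op}\le2\delta^2$.

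Let $c^\circ_1,\dots,c^\circ_S$ be the columns of $J_eV$. Their norms are at most $2$, so the event $\mathcal B=\{\max_i|c_i^\circ|>1/\delta\}$ has probability at most $4S\delta^2$. Define $c_{e,i}$ to be $c_i^\circ$ outside $\mathcal B$, and $0$ on $\mathcal B$.

Let $\omega$ be a function of $X_{-e}$ with $\|\omega\|_\nu\le1$. Integrating $R\,\omega$ over the coordinates other than $e$ gives
\[
R[\omega]=\sum_s\alpha_s\lambda_e(s),\qquad \alpha_s=\E[\omega(X_{-e})1\{x_e=s\}].
\]
We claim that, for $Q_e$ as in (b),
\begin{equation}\label{eq:relative}
\|Q_eR[\omega]\|_e\le C_b\,\delta\,(\|\alpha\|_1+\theta).
\end{equation}
Let $\omega'=(\bigotimes_{f\ne e}\Pi_f)\omega$, with coefficients $\alpha'$. The number $\alpha_s$ is the inner product of $\omega$ with $\E[1\{x_e=s\}\bigotimes_{f\ne e}\lambda_f(x_f)]$. So (\ref{eq:range}) gives $\|\alpha-\alpha'\|_1\le C_b\delta$, and therefore $\|Q_eR[\omega-\omega']\|_e\le C_b\delta\theta$.

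Let $h=R[\omega']$. Then $|h|\le\Lambda\|\alpha'\|_1$ pointwise, and $\|h-\Pi_eh\|_e\le3\delta\|\alpha'\|_1$. Moreover $\Pi_eh=U_eT\xi$, where $\xi=(\bigotimes_{f\ne e}U_f^*)\omega$ has norm at most $1$. The vector $\beta=V^{\sf T}T\xi$ satisfies
\[
\|\beta\|_2\le\Lambda\|\alpha'\|_1,\qquad \Big\|\Pi_eh-\sum_i\beta_ic_i^\circ\Big\|_e\le2\delta^2+\delta^2\|\beta\|_2 .
\]
Replacing $c_i^\circ$ by $c_{e,i}$ increases the distance from $h$ by at most $\|h1_{\mathcal B}\|_e\le2\sqrt S\,\delta\Lambda\|\alpha'\|_1$. So $h$ is within $C_b\delta(\|\alpha'\|_1+\delta)$ of $\sum_i\beta_ic_{e,i}$. Since $\|Q_ec_{e,i}\|_e\le\delta\le\theta$, this proves (\ref{eq:relative}).

We always have $\|\alpha\|_1\le\E|\omega(X_{-e})|\le C_b$. So the map $\omega\mapsto Q_eR[\omega]$ has operator norm at most $C_b\delta$. Its rank is at most $S$, so its Hilbert--Schmidt norm $\|Q_eR\|_\nu$ is also at most $C_b\delta$.

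\medskip\noindent{\bf Step 3. The residuals are uncorrelated.} Let $o_{e,1},\dots,o_{e,S}$ be an orthonormal basis of the span of $\{Q_e\lambda_e(s)\}_s$, padded with zeros. Define
\[
\varphi_{e,i}(s)=\theta^{-1}\langle o_{e,i},Q_e\lambda_e(s)\rangle=\theta^{-1}\E[o_{e,i}(X_e)\mid x_e=s]\in[-1,1].
\]
For a function $g$ of $X_{-e}$ bounded by $1$, we have $\E[\varphi_{e,i}\,g]=\theta^{-1}\langle o_{e,i},Q_eR[g]\rangle$. By (\ref{eq:relative}), this is at most $C_b\delta/\theta$ in absolute value.

For a function $g$ of $X_{-e,-e'}$ bounded by $1$, take $\omega=o_{e',i}\,g$. Then $\|\omega\|_\nu\le1$ and $\alpha_s=\theta\,\E[\varphi_{e',i}\,g\,1\{x_e=s\}]$, so $\|\alpha\|_1\le\theta$. By (\ref{eq:relative}) again,
\[
\big|\E[\varphi_{e,i}\varphi_{e',i}\,g]\big|=\theta^{-2}\big|\langle o_{e,i},Q_eR[\omega]\rangle\big|\le C_b\delta/\theta .
\]
Thus, for each $i$, Proposition~\ref{prop:decay} applies to $(\varphi_{e,i})_e$ with $\zeta=C_b\delta/\theta$. Let $h_{e,i}$ be the corresponding functions. By (\ref{eq:block}), $Q_eN_a=\theta\sum_io_{e,i}\,h_{e,i}\,R_{-e}$. Hence $\int(Q_eN_a)^2/R_{-e}\,d\nu\le\theta^2\sum_i\E h_{e,i}^2$. Summing over $e$ gives (\ref{eq:contraction}).
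\end{proof}

\section{Proof of Theorem~\ref{thm:features}}\label{app:features}

For a constant $\gamma_0\in(0,1/2)$, set $\gamma_j=\gamma_02^{-j}/(j+1)^2$. A partition $\cG_v$ of the values of $X_v$ is \emph{$(\gamma_0,B)$-good} if it has at most $B$ cells and
\[
\big\|\lambda_v(s)-\E[\lambda_v(s)\mid\cG_v]\big\|_v\le\gamma_0\qquad\text{for all }s .
\]
Let $\cD_v^0$ consist of $\lceil\Lambda\rceil$ copies of the indicator of each cell. It is $\gamma_0$-complete and has size at most $M_0=\lceil\Lambda\rceil B$. We always take $B\ge S$. At a leaf we use the partition into single points, and set $\cD_v^j=\cD_v^0$ for all $j$; this dictionary represents the messages exactly.

\begin{proof}[Proof of Theorem~\ref{thm:features}]
By Lemma~\ref{lem:truncate}, it suffices to reach accuracy $\eps/2$ on a tree of depth $H\le C\log(d/\eps)$. We choose the constants in the following order: $b$ and $\gamma_0$ from Lemma~\ref{lem:refine}; then $b_0$, $\delta_0$ and $B$ from Lemma~\ref{lem:coarse}; then $\zeta$ and $A$ from Lemma~\ref{lem:refine}. Define the nondecreasing sequence
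\[
M_j=A\Big(8^j+\sum_{i_1+\dots+i_p<j}M_{i_1}\cdots M_{i_p}\Big),\qquad j\ge1,
\]
where $p=m^b$ and the indices are nonnegative integers.

This sequence grows at most exponentially. For $0<t<1/8$, the sums $F_j=\sum_{i\le j}M_it^i$ satisfy
\[
F_j\le M_0+A\Big(\frac{8t}{1-8t}+\frac{t}{1-t}F_{j-1}^{\,p}\Big).
\]
If $t$ is a small enough constant, induction gives $F_j\le M_0+1$ for all $j$. Hence $M_j\le C^{j+1}$.

Choose an integer $j_0$ with $2^{-j_0}\le\min\{\delta_0,\zeta\}$, and let $J=\lceil\log_2(2/\eps)\rceil$. We process the internal nodes from the bottom up. At a node $u$ of depth $\ell$, we construct a good partition, and $\gamma_j$-complete dictionaries $\cD_u^j$ of size at most $M_j$ for all $j\le J+j_0\ell$.

For each such $j$, every node $e$ below $u$ already has the dictionaries of index up to $j+j_0$. The last one has accuracy $\gamma_{j+j_0}\le\min\{\delta_0,\zeta\gamma_j\}$. So Lemma~\ref{lem:coarse} gives the partition, and Lemma~\ref{lem:refine} gives $\cD_u^j$ for $j\ge1$. We return $\cD_\rt^J$. Its accuracy is $\gamma_J\le\eps/2$, and its size is at most $C^{J+1}\le\eps^{-C}$.

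All dictionary sizes and inverse accuracies in this construction are at most $C^{J+j_0H}\le(d/\eps)^C$. Each call to Proposition~\ref{prop:cca} therefore needs polynomially many expectations of $[-1,1]$-valued functions, to inverse polynomial accuracy. We estimate them from fresh samples at each call. By Hoeffding's inequality and a union bound, $(d/\eps)^C\log(1/\eta)$ samples make all estimates accurate with probability at least $1-\eta$. Each feature is computed from features of lower nodes in polynomially many operations, so one pass up the tree evaluates all of them in time $(d/\eps)^C$.
\end{proof}

\subsection{Auxiliary lemmas}

In the next lemma, the number of cells does not depend on the sizes of the input dictionaries.

\begin{lemma}[A partition of constant size]\label{lem:coarse}
For each $\gamma_0$ there are $b_0$, $\delta_0$ and $B$, depending only on $(\gamma_0,S,m,K)$, with the following property. Given $\delta_0$-complete dictionaries at the bottom of the block of depth $b_0$ at $u$, one call to Proposition~\ref{prop:cca} yields a $(\gamma_0,B)$-good partition at $u$.
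\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:cca} with $b=b_0$ and $\delta=\delta_0$. For $e\in\partial^\circ$, let $Y_e$ be the vector $(c_{e,i})_i$ rounded to the grid $\delta_0{\mathbb Z}^S$. For a leaf $e\in\partial$, let $Y_e=X_e$. Let $\cG_u$ be the partition by the value of $(Y_e)_{e\in\partial}$. It has at most $B=\lceil2\delta_0^{-2}+3\rceil^{Sm^{b_0}}$ cells.

Let $Q_e=I-\E[\,\cdot\mid Y_e]$, which is zero for leaves. These projections satisfy the hypotheses of Proposition~\ref{prop:cca}(b) with $\theta=\Lambda$. Let $\bar N_a$ and $\bar R$ be the images of $N_a$ and $R$ under $\prod_e(I-Q_e)$, which is the conditional expectation given $\cG_u$ under $\nu$. Then $\|R-\bar R\|_\nu\le\sum_e\|Q_eR\|_\nu\le C_{b_0}\delta_0$.

Under $P_u$ we have $\E[\lambda_u(a)\mid\cG_u]=\bar N_a/\bar R$. By Lemma~\ref{lem:compare}(c),
\[
\Big\|\lambda_u(a)-\frac{\bar N_a}{\bar R}\Big\|_u^2=\int\Big(\frac{N_a^2}{R}-\frac{\bar N_a^2}{\bar R}\Big)d\nu\le\int\frac{(N_a-\bar N_a)^2}{\bar R}\,d\nu+C_{b_0}\delta_0 .
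\]
The $Q_e$ commute with each other and with multiplication by $\bar R^{-1/2}$. Commuting orthogonal projections satisfy $I-\prod_e(I-Q_e)\preceq\sum_eQ_e$; this is the Efron--Stein inequality. So the last integral is at most $\sum_e\int(Q_eN_a)^2/\bar R\,d\nu$. We replace $\bar R$ by $R$ at a cost of $C_{b_0}\delta_0$, use $1/R\le\Lambda/R_{-e}$, and apply (\ref{eq:contraction}). The squared error is then at most
\[
\frac{S\Lambda^8}{b_0-1}+C_{b_0}\sqrt{\delta_0}.
\]
Choose $b_0$, and then $\delta_0$, to make this at most $\gamma_0^2$.
\end{proof}

\begin{lemma}[Refining the accuracy]\label{lem:refine}
There are constants $b$ and $\gamma_0$, and for each $B$ constants $\zeta\in(0,1)$ and $A\ge1$, with the following property. Let $j\ge1$. Suppose that every $e\in\partial$ in the block of depth $b$ at $u$ has
\begin{itemize}
\item a $(\gamma_0,B)$-good partition $\cG_e$;
\item $\gamma_i$-complete dictionaries $\cD_e^i$ of size at most $M_i$ for $1\le i<j$, where $M_0\le M_1\le\cdots$;
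\item a $\zeta\gamma_{j-1}$-complete dictionary of any size.
\end{itemize}
Then one call to Proposition~\ref{prop:cca} yields a $\gamma_j$-complete dictionary at $u$ of size at most $A\big(8^j+\sum_{|\bi|<j}\prod_{e\in\partial}M_{i_e}\big)$. Here $\bi=(i_e)_{e\in\partial}$ has nonnegative integer entries, and $|\bi|=\sum_ei_e$.
\end{lemma}

\begin{proof}
Set $\delta=\zeta\gamma_{j-1}$ and $\theta=2\gamma_{j-1}$. Proposition~\ref{prop:cca} gives $\hat R$, $\hat R_{-e}$ and $c_{e,i}$. In this proof, $C_b$ does not depend on $j$, $\gamma_0$, $B$ or $\zeta$.

\medskip\noindent{\bf Step 1. The dictionary.} Unions of lists keep repetitions, and $\cD_e^{-1}$ is empty. For $e\in\partial^\circ$, take $S$ copies of $\cD_e^{j-1}$, $\lceil1/\delta\rceil$ copies of each function $\delta c_{e,i}$, and one copy of $\cD_e^0$. Let $\cA_e$ be this list repeated $\lceil2+1/\zeta\rceil$ times.

The dictionary $\cD_u^j$ contains $\lceil\Lambda^k\rceil$ copies of $\Lambda^{-k}\prod_{e\in\partial}g_e/\hat R$ for each of the following choices:
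\begin{enumerate}
\item[(i)] a vector $\bi$ with $|\bi|<j$, and $g_e\in\cD_e^{i_e}\cup\cD_e^{i_e-1}$ for all $e$;
\item[(ii)] a node $e\in\partial^\circ$, an element $g_e\in\cA_e$, and $g_f\in\cD_f^0$ for all $f\ne e$.
\end{enumerate}
These functions are bounded by $1$. Since $1/\delta\le8^j/(\zeta\gamma_0)$, the size bound holds for a suitable $A$. The rest of the proof is analysis only.

\medskip\noindent{\bf Step 2. Expanding the messages.} Let $\lambda_e^0(s)=\E[\lambda_e(s)\mid\cG_e]$. For $1\le i<j$, choose $\lambda_e^i(s)\in\Lin(\cD_e^i)$ within $\gamma_i$ of $\lambda_e(s)$, and equal to it if $e$ is a leaf. Omitting the argument $s$, define
\[
\Delta_e^0=\lambda_e^0,\qquad \Delta_e^i=\lambda_e^i-\lambda_e^{i-1}\quad(1\le i<j),\qquad \Delta_e^j=\lambda_e-\lambda_e^{j-1}.
\]
Then $\|\Delta_e^i\|_e\le2\gamma_{i-1}=4\gamma_02^{-i}/i^2$ for $i\ge1$. By (\ref{eq:block}),
\[
N_a=\sum_{\bi\in\{0,\dots,j\}^\partial}N_\bi,\qquad N_\bi=\E\Big[\bigotimes_e\Delta_e^{i_e}(x_e)\ \Big|\ x_u=a\Big].
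\]
The terms with $|\bi|<j$, divided by $\hat R$, are represented by the features of type (i).

Let $N'$ be the sum of the terms with $|\bi|\ge j$ and at least two nonzero entries. Among $r\le k$ positive integers with sum $t$, one is at least $t/k$, and it is determined by the others. So the sum of $\prod i^{-2}$ over such tuples is at most $C_b/t^2$. It follows that
\begin{equation}\label{eq:higher}
\|N'\|_\nu\le C_b\gamma_0^2\sum_{t\ge j}2^{-t}/t^2\le C_b\gamma_0\theta .
\end{equation}
In each remaining nonzero term, one node $e\in\partial^\circ$ has $i_e=j$ and all other entries vanish.

\medskip\noindent{\bf Step 3. Removing the correlated part.} For $e\in\partial^\circ$, let $F_e$ be the linear map into $L^2(P_e)$ whose columns are the functions $\lambda_e^{j-1}(s)$, the functions $c_{e,i}$, and the indicators of the cells of $\cG_e$. Let $I-Q_e$ project onto the left singular vectors of $F_e$ with singular value greater than $\delta$. Then $\|Q_eF_e\|_{\rm op}\le\delta$. In particular, $\|Q_ec_{e,i}\|_e\le\delta$ and $\|Q_e\lambda_e(s)\|_e\le\gamma_{j-1}+\delta\le\theta$. So (\ref{eq:contraction}) holds for these projections.

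Next,
\[
\Delta_e^j-Q_e\lambda_e=(I-Q_e)\Delta_e^j+(I-Q_e)\lambda_e^{j-1}-\lambda_e^{j-1}.
\]
Each of the three terms on the right has the form $F_e\beta$. The first has $\|\beta\|_2\le\gamma_{j-1}/\delta=1/\zeta$, and the other two have $\|\beta\|_2\le1$. The left side therefore lies in $\Lin(\cA_e)$, and its contribution is represented by the features of type (ii). We conclude that
\begin{equation}\label{eq:split}
N_a=\tilde N+N'+\sum_{e\in\partial^\circ}L_e,\qquad
L_e=\E\Big[Q_e\lambda_e(x_e)\otimes\bigotimes_{f\ne e}\lambda_f^0(x_f)\ \Big|\ x_u=a\Big],
\end{equation}
where $\tilde N/\hat R\in\Lin(\cD_u^j)$.

\medskip\noindent{\bf Step 4. The first-order error.} Let $W=R/\hat R^2$, so that $\|\sum_eL_e/\hat R\|_u^2=\sum_{e,e'}\int L_eL_{e'}W\,d\nu$. Let $R^0=\E[\bigotimes_e\lambda_e^0(x_e)]$. This is the conditional expectation of $R$ under $\nu$ given the cells of all the $\cG_e$. We have $\|R-R^0\|_\nu\le C_b\gamma_0$, and hence $\|W-1/R^0\|_\nu\le C_b(\gamma_0+\delta)$.

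Let $e\ne e'$. Then $L_eL_{e'}$ is an average of functions $r(X_e)\,r'(X_{e'})\,g$. Here $r$ and $r'$ have norm at most $\theta$, $Q_er=r$, and $g$ is a function of the cells bounded by $C_b$. Since $\|rr'\|_\nu\le\theta^2$, replacing $W$ by $1/R^0$ costs at most $C_b\theta^2(\gamma_0+\delta)$.

With the other coordinates fixed, $g/R^0$ is a function $F_e\beta$ of $X_e$ with $\|\beta\|_2\le C_b\sqrt B$. Its inner product with $r$ equals $\langle r,Q_eF_e\beta\rangle$, which is at most $C_b\sqrt B\,\theta\delta$ in absolute value. Integrating against $|r'|$ and using $\delta\le\zeta$ gives
\[
\Big|\int L_eL_{e'}W\,d\nu\Big|\le C_b\theta^2\big(\gamma_0+\sqrt B\,\zeta\big).
\]

For the diagonal terms, $R\le\Lambda R_{-e}$ and $\hat R\ge\hat R_{-e}/\Lambda$ give $W\le\Lambda^3R_{-e}/\hat R_{-e}^2$. This bound does not depend on $X_e$. Also, $\int L_e^2\,dP_e\le C_b\theta^2$ for every value of $X_{-e}$. So replacing $\hat R_{-e}$ by $R_{-e}$ costs at most $C_b\theta^2\delta$. Finally, $\|L_e-Q_eN_a\|_\nu\le C_b\theta\gamma_0$. Therefore
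\[
\int L_e^2W\,d\nu\le\Lambda^3\int\frac{(Q_eN_a)^2}{R_{-e}}\,d\nu+C_b\theta^2(\gamma_0+\zeta).
\]

\noindent{\bf Step 5. Choosing the constants.} By (\ref{eq:split}),
\[
\lambda_u(a)-\frac{\tilde N}{\hat R}=N_a\Big(\frac1R-\frac1{\hat R}\Big)+\frac{N'}{\hat R}+\sum_e\frac{L_e}{\hat R}.
\]
The first term has norm at most $C_b\delta\le C_b\zeta\theta$. We bound the second by (\ref{eq:higher}), and the third by Step 4 and (\ref{eq:contraction}). This gives
\[
\Big\|\lambda_u(a)-\frac{\tilde N}{\hat R}\Big\|_u^2\le3\theta^2\Big[\frac{S\Lambda^8}{b-1}+C_b\gamma_0+C_b\big(\sqrt\zeta+\sqrt B\,\zeta\big)\Big].
\]
Since $\theta\le16\gamma_j$, it suffices to make each of the three terms in brackets at most $1/2304$. We do so by choosing $b$, then $\gamma_0$, and then, for the given $B$, the constant $\zeta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:classify}}\label{app:classify}

\begin{proof}
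By Theorem~\ref{thm:features}, compute an $(\eps/2)$-complete dictionary $\cD$ of size $M\le\eps^{-C}$. For $f\in\Lin(\cD)^S$, consider the risk $\E\sum_a(f_a(\bx)-1\{y=a\})^2$. It exceeds the Bayes risk by exactly the error in the theorem. Since $\truemu(a\mid\cdot)=\P(y=a)\lambda_\rt(a)$, some $f$ has excess risk at most $\eps^2/4$.

The risk is a quadratic function of coefficients in $[-1,1]$, determined by the second moments of the features and the label indicators. With $\eps^{-C}\log(1/\eta)$ labeled samples, all these moments are estimated within $\eps^2/(4S(M+1)^2)$, with probability at least $1-\eta/2$. The empirical risk is then uniformly within $\eps^2/4$ of the risk. Projected gradient descent minimizes this convex function to within $\eps^2/4$ in ${\rm poly}(M/\eps)$ steps. The result has excess risk at most $\eps^2$. Projecting its values onto the probability simplex does not increase the error.
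\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Use states $\pm1$ on a complete binary tree with $d=2^L$ leaves, and let $\rho=1-1/K$. For a nonempty set $I$ of leaves, mark the leaves in $I$ and their ancestors. Let $t$ be the number of marked internal nodes. At such a node set $\psi_v=1+\rho\,x_v\prod_cx_c$, with the product over its marked children. Elsewhere set $\psi_v=1$. Assumption~\ref{ass} holds. Summing out the hidden states from the bottom up gives
\[
\P(\bx,y)=2^{-d-1}\big(1+\rho^t\,y\,\chi_I(\bx)\big),\qquad\chi_I(\bx)=\prod_{v\in I}x_v .
\]

(a) Let $d$ be the largest power of two that is at most $(K/2)\log(1/(4\eps))$. Then $\rho^t\ge e^{-2d/K}\ge4\eps$. The root messages are $1\pm\rho^t\chi_I$. So an $\eps$-complete dictionary has $\chi_I$ within $1/4$ of its span, and the projection $\Pi$ onto the span satisfies $\|\Pi\chi_I\|^2\ge15/16$.

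The leaves are uniform for every $I$, so the law of the output does not depend on $I$. The $\chi_I$ are orthonormal, and hence
\[
M\ge\E\sum_I\|\Pi\chi_I\|^2\ge\tfrac23\cdot\tfrac{15}{16}(2^d-1)\ge\tfrac14\,2^d\ge\tfrac14(4\eps)^{-K/6}.
\]

(b) Let $p$ be the power of two in $[L,2L)$. Any set $I$ of $p$ leaves fills a subtree under some ordering of the leaves. Then $t\le p+L\le3L$, so $\rho^t\ge d^{-3}$. The Bayes classifiers of two such models are at distance $\rho^t$, so any one output is accurate for at most one $I$.

Fix the random bits of the algorithm, and answer each query by its mean under the uniform law of $(\bx,y)$. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ sets $I$. An oracle that gives these answers whenever they are valid lets the algorithm succeed for at most $q\tau^{-2}+1$ sets. Averaging over the random bits gives $q\tau^{-2}+1\ge\frac23\binom dp=d^{\Omega(\log d)}$.
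\end{proof}

\section{Proof of Theorem~\ref{thm:distribution}}\label{app:distribution}

\begin{proof}
Let $\delta=\eps/(6d)$. From the bottom up, we define a code $Y_v$ that is a function of $X_v$. At a leaf, $Y_v=X_v$. At an internal node $u$, the code $Y_u$ is a function of the tuple $T_u=(Y_c)_{c\in\cC(u)}$. At the root it is constant.

\medskip\noindent{\bf Step 1. The encoder.} Let $u$ be an internal node other than the root, and let $X^\out$ be the leaf states outside its subtree. By Lemma~\ref{lem:reroot} and Theorem~\ref{thm:features}, we can compute a dictionary $\cD$ of functions of $X^\out$ that is $\delta$-complete for the messages
\[
\lambda^\out(s)=\P(X^\out=\cdot\mid x_u=s)/\P(X^\out=\cdot).
\]
Its size is at most $M=\delta^{-C}$. Norms and inner products in this step refer to the law of $X^\out$.

For a value $t$ of $T_u$ of positive probability, let $p_t$ be the density of $X^\out$ given $T_u=t$, relative to its marginal law. By the Markov property, $p_t=\sum_s\P(x_u=s\mid T_u=t)\,\lambda^\out(s)$. So $p_t$ is within $\delta$ of $\Lin(\cD)$. Also, the vectors
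\[
\xi_t=\big(\E[g(X^\out)\mid T_u=t]\big)_{g\in\cD}=\big(\langle p_t,g\rangle\big)_{g\in\cD}
\]
lie in the convex hull of $S$ points of $[-1,1]^\cD$.

Let $\sigma=\delta^2/(10M)$, and let $q$ be the size of the alphabet of $T_u$. Draw fresh samples, and call $t$ \emph{frequent} if its empirical frequency is at least $\delta/q$. With ${\rm poly}(q,M,1/\delta)\log(d/\eta)$ samples, the following hold with probability at least $1-\eta/(2d)$:
\begin{itemize}
\item the empirical law of $T_u$ is within $\delta$ of its true law in total variation;
\item for every frequent $t$, the empirical mean $\hat\xi_t$ is within $\sigma$ of $\xi_t$ in $\ell^\infty$.
\end{itemize}
The values that are not frequent then have total probability at most $2\delta$. They receive one common code. Among the frequent values, choose a maximal set of centers whose estimates are more than $4\sigma$ apart. Code each frequent value by its nearest center.

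The true vectors of the centers are more than $2\sigma$ apart. A grid on the $S$ convex weights shows that there are at most $(1+S/\sigma)^S$ centers. This bound does not depend on $q$. Hence all codes, and all tuples $T_u$, have alphabets of size at most $(d/\eps)^C$.

If frequent values $t$ and $t'$ share a code, then $\|\xi_t-\xi_{t'}\|_\infty\le10\sigma$. Approximating $p_t$ and $p_{t'}$ by elements of $\Lin(\cD)$ gives
\[
\|p_t-p_{t'}\|^2\le2\delta\|p_t-p_{t'}\|+2\sum_{g\in\cD}|\langle p_t-p_{t'},g\rangle|\le2\delta\|p_t-p_{t'}\|+2\delta^2 .
\]
So $\|p_t-p_{t'}\|\le3\delta$, and the two conditional laws are within $3\delta/2$ in total variation. Adding the values that are not frequent, we get
\begin{equation}\label{eq:sufficient}
\E\ \TV\big(\P(X^\out\in\cdot\mid T_u),\ \P(X^\out\in\cdot\mid Y_u)\big)\le4\delta .
\end{equation}
At the root we only estimate the law of $T_\rt$, to within $\delta$. We run each call to Theorem~\ref{thm:features} with failure probability $\eta/(2d)$, so all steps succeed with probability at least $1-\eta$.

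\medskip\noindent{\bf Step 2. The decoder.} Let $\hat P_u(\cdot\mid Y_u)$ be the empirical conditional law of $T_u$ given $Y_u$, defined arbitrarily for unseen codes. Its total variation error, averaged over the true law of $Y_u$, is at most $2\delta$.

The output model has state $T_u$ at each internal node $u$, and its root law is $\hat P_\rt$. Given $T_u=(Y_c)_c$, each internal child independently draws $T_c$ from $\hat P_c(\cdot\mid Y_c)$, and each leaf child takes the value $Y_c$. This is a Markov tree model.

To bound its error, list the internal nodes with children before parents. Start from $\bx$, and replace $T_u$ by $Y_u$ for one node $u$ at a time. Each step sends a vector $(T_u,O)$ to $(Y_u,O)$, where $O$ is a function of $X^\out$. Undo this step, starting from the true law of $(Y_u,O)$, by drawing $T_u$ from its true conditional law given $Y_u$. By (\ref{eq:sufficient}), the result is within $4\delta$ of the true law of $(T_u,O)$. At the root, $O$ is empty and there is no such error. Drawing from $\hat P_u$ instead adds at most $2\delta$.

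The output model undoes all the steps in reverse order. Markov kernels do not increase total variation distance, so the errors add up. There are fewer than $d$ steps, and therefore $\TV(\hat P,P_\rt)\le6\delta d=\eps$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Re-rooting]\label{lem:reroot}
Let $u$ be an internal node other than the root. The pair $(x_u,X^\out)$ is distributed as the root and the leaves of a GHM with at most $2d$ nodes, between $1$ and $m$ children per internal node, and potentials in $[K^{-2},K^2]$.
\end{lemma}

\begin{proof}
Summing out the states strictly below $u$ leaves the factor $Z_u(x_u)$, which can be rescaled to lie in $[1/K,K]$. Let $u=v_0,v_1,\dots,v_\ell=\rt$ be the path to the root. For $1\le i\le\ell$, let the new children of $v_{i-1}$ be $v_i$ and the old siblings of $v_{i-1}$, and let its potential be $\psi_{v_i}$. Nodes off the path keep their children and potentials. Multiply the potential of the new root $u$ by $Z_u$.

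The old root is now an unobserved leaf. We remove it by averaging $\psi_\rt$ over its state. Its new parent $v_{\ell-1}$ keeps a child, because it had a sibling in the original tree. The remaining leaves are exactly those of $X^\out$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unet}}\label{app:unet}

We use the approximation theorem of Mei \cite[Theorem~6]{Mei24}. Consider a layered tree with alphabet $[S']$. Suppose that each potential is a product of edge factors in $[1/K',K']$, and that the factor of an edge depends only on the layer and the rank of the child. Then, for each $\delta>0$, there is a U-Net with $S'$ channels and width $4\lceil S'^3K'^2d\,18^L/\delta\rceil$ that is within $\delta$ of the Bayes denoiser in every coordinate and for every input. The proof writes down the weights in polynomial time, from the edge factors and from piecewise linear interpolants of $\exp$ and $\log$.

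\begin{proof}[Proof of Theorem~\ref{thm:unet}]
Let $\delta=\eps^2/(12S^2)$, and run Theorem~\ref{thm:distribution} with accuracy $\delta$. Include the name of each internal node in its state. The transition matrix of an edge can then be taken to depend only on the layer and the rank of the child. Encode all states in one alphabet $[S']$ with $S'\le(d/\eps)^C$, keeping the meaning of $1,\dots,S$ at the leaves. Transitions from unused symbols are arbitrary.

Mix the root law and every transition with the uniform law, with weight $\sigma=\delta/(2dS')$. Absorb the root law into the factor of the first edge below the root. The resulting model $\mu'$ satisfies the hypotheses above with $K'=(S'/\sigma)^2$. Mixing changes a sample with probability at most $2d\sigma$. So the leaf law of $\mu'$ is within $2\delta$ of $P_\rt$, and $\E_{\mu'}(x_v-S)_+\le\delta$ for every leaf $v$.

Build Mei's U-Net for $\mu'$ with accuracy $\delta$. Since $2^L\le d$, its size and the time to build it are at most $(d/\eps)^C$.

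Write $\E_{\mu'}[x_v\mid\bz]=f_1+f_2$, where $f_1=\E_{\mu'}[\min(x_v,S)\mid\bz]\in[1,S]$ and $f_2=\E_{\mu'}[(x_v-S)_+\mid\bz]$. After clipping,
\[
\big|\hat{\bm m}(\bz)_v-\E[x_v\mid\bz]\big|\le\delta+\big|f_1-\E[x_v\mid\bz]\big|+\min(S,f_2).
\]
Take expectations under the true model. By Lemma~\ref{lem:posterior}, the second term contributes at most $8S\delta$. The third contributes at most $2S\delta+\E_{\mu'}f_2\le(2S+1)\delta$. The mean absolute error is thus at most $12S\delta$. The error never exceeds $S$, so its mean square is at most $12S^2\delta=\eps^2$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Stability of posterior means]\label{lem:posterior}
Let $P$ and $P'$ be laws of $\bx$, let $\bz$ be produced from $\bx$ by the same channel under both, and let $|g|\le1$. Then
\[
\E_P\big|\E_P[g(\bx)\mid\bz]-\E_{P'}[g(\bx)\mid\bz]\big|\le4\,\TV(P,P').
\]
\end{lemma}

\begin{proof}
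Let $p$ and $p'$ be the densities of $\bz$ with respect to a common measure. Let $f$ and $f'$ be versions of the two conditional means that are bounded by $1$. Then $p|f-f'|\le|pf-p'f'|+|p-p'|$. Each term on the right integrates to at most $2\,\TV(P,P')$.
\end{proof}

\end{document}
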